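# Entanglement and private key with no classical counterpart

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tripartite probability distribution is unambiguous if any two of its variables determine the third. Ozols, Smith, and Smolin showed that two classical key rates of such a distribution are lower bounds on the distillable entanglement and key of the associated pure state, and asked whether these bounds are equalities. We show that neither is. The largest possible gap is $\frac12\log d-o(1)$, where $d$ is the size of the smaller of Alice's and Bob's alphabets, and it is reached with independent classical variables. Allowing the other alphabet to be much larger, we determine to leading order in $\log d$ all combinations of classical key, distillable entanglement, and quantum key that unambiguous distributions can have. In the same regime, we construct bound-entangled states with at least $\frac13\log d-O(\log\log d)$ bits of key whose unambiguous distributions give Alice and Bob independent uniform variables.

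## I. Introduction

Two parties, Alice and Bob, can extract a key unknown to an eavesdropper Eve from shared classical data or from a shared quantum state. The simplest link between these settings turns a distribution $P$, with probabilities $p(a,b,e)$, into the state

$$|\psi\rangle=\sum_{a,b,e}\sqrt{p(a,b,e)}\,|a\rangle_A|b\rangle_B|e\rangle_E,\qquad \rho=\mathrm{Tr}_E|\psi\rangle\langle\psi| .$$

Four asymptotic rates are attached to this pair. The state has a distillable entanglement $D(\psi)$ and a distillable key $K(\psi)\ge D(\psi)$. The distribution has a key rate $K(P)$ [1, 2] and a restricted rate $K_{\rm PD}(P)\le K(P)$ [3]. For the restricted rate, public discussion is followed directly by error correction and privacy amplification, with no noisy processing of the variables. All four rates allow two-way communication.

Ozols, Smith, and Smolin [3] call $P$ *unambiguous* if any two of $A,B,E$ determine the third. For such distributions they prove

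$$D(\psi)\ge K_{\rm PD}(P),\qquad K(\psi)\ge K(P). \tag{1}$$

They apply this to states that are *PT-invariant*, meaning that $\rho$ equals its partial transpose $\rho^\Gamma$, and obtain new examples of bound entanglement with private key [4]. Their Appendix C asks whether the two inequalities are equalities and suggests that the second may be. This is plausible because all the states $\langle e|\psi\rangle$ have the standard basis as a Schmidt basis. When $E$ is constant, the four rates do coincide.

We show that both equalities fail, and we find by how much. Write $d_A,d_B,d_E$ for the alphabet sizes and $d=\min(d_A,d_B)$. Logarithms are binary. Neither gap in Eq. (1) can exceed $\frac12\log d$, and both come within $o(1)$ of this value. Table I lists our examples.

| Distribution | $K(P)$ | $D(\psi)$ | $K(\psi)$ |
|---|---|---|---|
| Affine group table | $0$ | $\frac12\log d-o(1)$ | $\frac12\log d-o(1)$ |
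| Insertion array $P_n$ | $0$ | $o(1)$ | $\sim\frac12\log d$ |
| Its Hadamard form $\hat P_n$ | $\sim\frac12\log d$ | $o(1)$ | $\sim\frac12\log d$ |
| Tagged array $Q_n$ (PT-invariant) | $0$ | $0$ | $\ge(\frac13-o(1))\log d$ |

*Table I. Four families of unambiguous distributions. The first has $d_A=d_B=d_E$. In the others, $d_B$ is much larger than $d_A=d$.*

The second inequality in Eq. (1) goes back to Christandl et al. [5]. They also asserted equality whenever $A$ and $B$ determine $E$, though without proof, as noted in [3]. For unrestricted distributions, Chitambar, Fortescue, and Hsieh [6] found arbitrarily large gaps between the two key rates, in both directions. Theorem 1 of their arXiv version states that the quantum rate cannot exceed the classical one if the key cost of $P$ equals its key rate. Independent variables cost no key and yield none, so our examples show that this statement needs a further hypothesis. For the same reason, our examples are not instances of bound information, whose existence was recently established [7].

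Several of our tools have precedents. Our upper bound is a counterpart of the inequality between private and quantum capacity of Leung, Li, Smith, and Smolin [8]. The Fourier decomposition of a group table is standard. It underlies the Cohn–Umans approach to matrix multiplication [9], and an entropy term of the same form occurs in lattice gauge theory [10]. Shields built from a swap appear in [4], and a twisted swap is used in [11] to obtain a PT-invariant state. Our insertion arrays realize these two mechanisms with many key values and with no correlation in the standard basis.

## II. Construction

A *Latin array* is a $d_A\times d_B$ array of symbols $e(a,b)$ with no repetition in any row or column. Give Alice a uniform row, Bob an independent uniform column, and Eve the symbol in their cell. This distribution is unambiguous. Since $I(A;B)=0$, it has

$$K_{\rm PD}(P)=K(P)=0 .$$

The entry $\langle a,b|\rho|a',b'\rangle$ equals $1/(d_Ad_B)$ if $e(a,b)=e(a',b')$ and is zero otherwise. Hence $\rho$ is PT-invariant exactly when

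$$e(a,b)=e(a',b')\ \Longrightarrow\ e(a,b')=e(a',b). \tag{2}$$

This is the condition on crosses from [3].

**Example.** The array

$$\begin{pmatrix}0&1&2\\1&3&4\\2&5&3\end{pmatrix}$$

already refutes both equalities. Here $9\rho^\Gamma=I+M+M^\dagger$, with $M=|00\rangle\langle11|+|00\rangle\langle22|+|12\rangle\langle21|$. The vector

$$|\phi\rangle=2|00\rangle-(|1\rangle+i|2\rangle)(|1\rangle-i|2\rangle)$$

has Schmidt rank two and gives $\langle\phi|\rho^\Gamma|\phi\rangle=-2/9$. Therefore $D(\psi)>0$ [12].

For large gaps we use three kinds of arrays. The first is the multiplication table of a finite group.

The second is the *insertion array*. Fix an integer $n\ge5$, let $k=2^n$, and let $m$ be the power of two with $nk\le m<2nk$. Let $\Sigma$ and $F$ be vector spaces over $\mathbb F_2$ with $k$ and $m$ elements, called *letters* and *slots*. A *word* is a function $w:S\to\Sigma$ on a set $S\subseteq F$ of occupied slots, and its length is $|S|$. We write $w[t\mapsto x]$ for the result of filling an empty slot, and $w\setminus t$ for the result of emptying an occupied one.

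Alice holds a slot and a letter, $a=(t,u)$. Bob holds a word of length $k-1$ and a letter, $b=(w,z)$. Eve receives

$$e(a,b)=\begin{cases}w[t\mapsto u+z]&\text{if }t\notin S,\\ (a,b)&\text{if }t\in S.\end{cases} \tag{3}$$

We call the distribution $P_n$. The second case is a *collision*, and its probability is $\epsilon=(k-1)/m<1/n$. Outside collisions, Alice and Bob obtain the same letter by measuring in the Hadamard basis. Eve also holds that letter, but she cannot tell which of her $k$ letters it is.

The third is the *tagged array* $Q_n$, defined in Appendix D. It attaches a tag in $F$ to each occupied slot. The tags let us assign symbols to the collisions so that Eq. (2) holds exactly.

## III. Results

We first limit how far the quantum rates can exceed the classical ones.

**Theorem 1.** *Every unambiguous distribution satisfies*

$$K(\psi)\le\tfrac12\bigl(\log d+K_{\rm PD}(P)\bigr).$$

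*In particular, $D(\psi)-K_{\rm PD}(P)$ and $K(\psi)-K(P)$ are at most $\frac12\log d$.*

*Proof sketch.* Key is at most half the quantum mutual information. For an unambiguous distribution, that information is $H(A)+I(A;B)-I(A;E)$. See Appendix A. ∎

Group tables reach this limit up to a vanishing additive term.

**Theorem 2.** *Let $G$ be a finite group whose irreducible representations have dimensions $d_\lambda$. Its multiplication table has $K(P)=0$ and*

$$D(\psi)=K(\psi)=\sum_\lambda\frac{d_\lambda^2}{|G|}\log d_\lambda .$$

*Among unambiguous distributions with $\min(d_A,d_B)\le d$, the supremum of each gap in Eq. (1) is $\frac12\log d-o(1)$. The same is true if all three alphabets have size at most $d$.*

*Proof sketch.* After a Fourier transform, the three parties share a label $\lambda$, and each pair shares a maximally entangled state of dimension $d_\lambda$. For the affine group of a large finite field, almost all the weight lies on one representation of dimension close to $\sqrt{|G|}$. See Appendix B. ∎

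For Latin squares, which are Latin arrays with $d_A=d_B=d_E$, we can say exactly when equality holds. The proof is also in Appendix B.

**Theorem 3.** *If a Latin square is the table of an abelian group, up to relabeling rows, columns, and symbols, then its state is separable. Every other Latin square has $D(\psi)>0$ and violates both equalities.*

In Theorem 2, all the extra key comes from distillable entanglement. The insertion array shows that the gap remains maximal to leading order when the distillable entanglement tends to zero.

**Theorem 4.** *For $n\ge5$, the distribution $P_n$ has $d=d_A<2n4^n$ and*

$$K(P_n)=0,\qquad D(\psi)<3/n,\qquad K(\psi)\ge n-4 .$$

*Its state is equivalent under local unitaries to that of an unambiguous distribution $\hat P_n$ with $K(\hat P_n)\ge n-4$.*

*Proof sketch.* Eve's $k$ letters leave her at least $n-1$ bits of uncertainty about the inserted one. Partial transposition gathers the off-diagonal entries of $\rho$ into blocks of small total trace norm. See Appendix C. ∎

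The key rates also differ within the PT-invariant class used in [3].

**Theorem 5.** *For $n\ge5$, the Latin array $Q_n$ has $d=d_A<4n^28^n$ and a PT-invariant state, with*

$$K(Q_n)=D(\psi)=0,\qquad K(\psi)\ge n-4 .$$

*Proof sketch.* We verify Eq. (2) directly. Outside collisions, the tags do not affect the Hadamard measurement. See Appendix D. ∎

Finally, when the larger alphabet is unrestricted, there are no further leading-order constraints on $K(P)$, $D(\psi)$, and $K(\psi)$.

**Theorem 6.** *Consider the triples*

$$(\kappa,\delta,\nu)=\frac{1}{\log d}\bigl(K(P),D(\psi),K(\psi)\bigr)$$

*of all unambiguous distributions on finite alphabets with $d=\min(d_A,d_B)\ge2$. Their closure is the polytope*

$$\kappa,\delta\ge0,\qquad \max(\kappa,\delta)\le\nu\le\tfrac12\bigl(1+\min(\kappa,\delta)\bigr). \tag{4}$$

*Proof sketch.* Two vertices are trivial, and the other three are the first three rows of Table I. At each vertex, the rates match additive upper bounds, so tensor products fill the polytope. See Appendix E. ∎

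## IV. Implications for classical key agreement

Equation (1) lets one bound a classical key rate by analyzing a quantum state. Theorems 1 and 2 give the worst-case loss of this method. Even the exact quantum rates can overestimate the classical ones by $\frac12\log d-o(1)$. Theorem 4 shows that a single state can have two unambiguous forms, one with no classical key and one that retains its key to leading order.

The method is nevertheless strong enough to measure the value of noisy processing. The best example in [3] has $K_{\rm PD}=0$ and $K(P)\ge0.048$ at $d=4$. We obtain the optimal leading term.

**Corollary 7.** *Among unambiguous distributions with $\min(d_A,d_B)\le d$, the supremum of $K(P)-K_{\rm PD}(P)$ lies between $\frac12\log d-O(\log\log d)$ and $\frac12\log d$.*

*Proof.* The upper bound follows from Eq. (1) and Theorem 1. For the lower bound, take the largest $n$ with $2n4^n\le d$. Theorem 4 and Eq. (1) give $K(\hat P_n)\ge n-4$ and $K_{\rm PD}(\hat P_n)<3/n$. ∎

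## V. Conclusions

Classical protocols for unambiguous distributions lift to quantum protocols, but quantum protocols can do much better. Independent classical variables can conceal almost $\frac12\log d$ ebits, and no more. They can also conceal bound entanglement with arbitrarily much private key.

The optimal gap in Theorem 2 is reached with equal alphabets. Our proofs of Theorems 4–6 use a much larger alphabet for Bob, and we have not determined the rate region for $d_A=d_B$. Nor have we determined the region with $K_{\rm PD}$ as a fourth coordinate. We make no optimality claim for the constant $\frac13$ arising from Theorem 5.

## Appendix A: Bounds on distillation rates

Besides Eq. (1), we use the following known results. A subscript $\rho$ marks a quantum mutual information.

- **(F1)** If $X$ is a function of $A$ and $Y$ is a function of $B$, then $H(X|E)-H(X|Y)\le K(P)\le I(A;B)$ [1, 2].
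- **(F2)** $K_{\rm PD}(P)\ge I(A;B)-I(A;E)$, and likewise with $A$ and $B$ exchanged [3].
- **(F3)** If $X,Y$ are outcomes of local measurements by Alice and Bob, then $K(\psi)\ge H(X|E)-H(X|Y)$, where $H(X|E)$ is the conditional von Neumann entropy [13].
- **(F4)** $K(\psi)\le\frac12I(A;B|C)_\rho$ for every extension $\rho_{ABC}$ of $\rho$ [5, Theorem 3.7]. In particular, $K(\psi)\le\frac12I(A;B)_\rho$, and separable states have no key.
- **(F5)** $D(\psi)\le\log\|\rho^\Gamma\|_1$ [14].
- **(F6)** If $\rho^\Gamma$ is not positive semidefinite and the rank of $\rho$ equals the larger of its two local ranks, then $D(\psi)>0$ [15].

**Proof of Theorem 1.** Unambiguity gives $H(AB)=H(ABE)=H(AE)$, so

$$I(A;B)-I(A;E)=H(B)-H(E).$$

It also makes all three one-party reductions of $\psi$ diagonal, as observed in [3]. Since $\rho$ has the same entropy as Eve's reduction,

$$I(A;B)_\rho=H(A)+H(B)-H(E)=H(A)+I(A;B)-I(A;E). \tag{A1}$$

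By (F4) and (F2), $2K(\psi)\le\log d_A+K_{\rm PD}(P)$. Exchanging Alice and Bob gives the same bound with $d_B$. Both gaps are at most

$$K(\psi)-K_{\rm PD}(P)\le\tfrac12\bigl(\log d-K_{\rm PD}(P)\bigr)\le\tfrac12\log d .\qquad∎$$

## Appendix B: Latin squares

**Proof of Theorem 2.** Relabel Eve's symbols so that $e=(ab)^{-1}$. Let $\lambda$ range over the inequivalent unitary irreducible representations. Apply to each party the Fourier transform

$$|g\rangle\mapsto\sum_{\lambda,i,j}\sqrt{d_\lambda/|G|}\;\lambda(g)_{ij}\,|\lambda,i,j\rangle .$$

The amplitude of $|\lambda,i,j\rangle|\lambda',j',l\rangle|\lambda'',l',i'\rangle$ becomes

$$\frac{\sqrt{d_\lambda d_{\lambda'}d_{\lambda''}}}{|G|^{5/2}}\sum_r\Bigl(\sum_a\lambda(a)_{ij}\overline{\lambda''(a)_{i'r}}\Bigr)\Bigl(\sum_b\lambda'(b)_{j'l}\overline{\lambda''(b)_{rl'}}\Bigr).$$

By Schur orthogonality, a term vanishes unless $\lambda=\lambda'=\lambda''$, $i=i'$, $j=r=j'$, and $l=l'$. In that case each bracket equals $|G|/d_\lambda$. The state is therefore

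$$\sum_\lambda\frac1{\sqrt{|G|d_\lambda}}\sum_{i,j,l}|\lambda,i,j\rangle_A|\lambda,j,l\rangle_B|\lambda,l,i\rangle_E .$$

Trace out Eve. Alice and Bob then both hold a classical label $\lambda$, with probability $p_\lambda=d_\lambda^2/|G|$. Given $\lambda$, their $j$ registers are maximally entangled, and the $i$ and $l$ registers are independent and maximally mixed. Thus $D(\psi)\ge\sum p_\lambda\log d_\lambda$. Taking $C$ in (F4) to be a copy of $\lambda$ gives the matching upper bound on $K(\psi)$. This form also shows that

$$\|\rho^\Gamma\|_1=\sum_\lambda p_\lambda d_\lambda\le\sqrt{|G|}. \tag{B1}$$

Now let $G$ consist of the maps $x\mapsto\alpha x+\beta$ on $\mathbb F_q$, where $\alpha\ne0$ and $q\ge3$ is prime. It has $q-1$ one-dimensional representations, which depend only on $\alpha$. Its doubly transitive action on $\mathbb F_q$ gives an irreducible representation of dimension $q-1$. The squared dimensions sum to $q(q-1)=|G|$, so the list is complete. Hence

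$$D(\psi)=K(\psi)=\Bigl(1-\frac1q\Bigr)\log(q-1)=\log q-o(1).$$

Given $d$, take the largest prime $q\le\sqrt d$. All three alphabets then have size at most $d$. The prime number theorem gives $\log q=\frac12\log d-o(1)$. Theorem 1 supplies the upper bound on the gaps. ∎

**Proof of Theorem 3.** Define permutation matrices by $U_a|b\rangle=|e(a,b)\rangle$, and relabel the symbols so that $U_0=I$. Up to normalization, the $(a,a')$ block of $\rho$ is $U_a^TU_{a'}$. The corresponding block of $\rho^\Gamma$ is $U_{a'}^TU_a$.

If the $U_a$ commute, they have a common orthonormal eigenbasis. In that basis $\rho$ is diagonal on Bob's side, so it is separable.

Conversely, suppose $\rho^\Gamma\ge0$. The Schur complement of its $(0,0)$ block is positive semidefinite, with blocks

$$U_{a'}^TU_a-U_aU_{a'}^T .$$

Its diagonal blocks vanish, so all its blocks vanish and the $U_a$ commute. The state and both its reductions have rank $d$. By (F6), noncommuting $U_a$ therefore give $D(\psi)>0$.

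Finally, the $U_a$ act transitively, since every column contains every symbol. A transitive abelian permutation group on $d$ points acts regularly and has order $d$. Thus, if the $d$ distinct permutations $U_a$ commute, they form such a group, and the square is its table. In the other direction, for any relabeling of an abelian group table, the permutations $U_0^{-1}U_a$ are simultaneously conjugate to translations, so they commute. ∎

## Appendix C: Insertion arrays

Equation (3) defines a Latin array. Outside collisions, Eve's word and $(t,u)$ determine $w=e\setminus t$ and $z=e(t)+u$. Her word and $(w,z)$ determine the new slot $t$, and then $u$. Collision symbols occur only once. The dimensions are

$$d_A=mk<2n4^n,\qquad d_B=\binom m{k-1}k^k\ge d_A .$$

Define $\hat P_n$ as follows. Choose a slot $t$ and a word $w$ of length $k-1$, independently and uniformly. Alice receives $(t,X)$ and Bob receives $(w,Y)$, where:

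- if $t\notin S$, then $X=Y$ is a uniform letter, and $E=w[t\mapsto X]$;
- if $t\in S$, then $X,Y$ are independent uniform letters, and $E=(A,B)$.

The same recovery of $t$ and $w$ shows that $\hat P_n$ is unambiguous.

**Lemma 1.** *The states of $P_n$ and $\hat P_n$ are related by local unitaries.*

*Proof.* Let every party apply the Hadamard transform

$$|y\rangle\mapsto k^{-1/2}\sum_x(-1)^{x\cdot y}|x\rangle$$

to each of its letter registers. Consider the component of the state with fixed $t$ and $S$.

If $t\notin S$, Alice's letter, Bob's extra letter, and Eve's letter in slot $t$ transform as

$$\frac1k\sum_{u,z}|u\rangle|z\rangle|u+z\rangle\ \longmapsto\ \frac1{\sqrt k}\sum_x|x\rangle|x\rangle|x\rangle . \tag{C1}$$

The remaining letters form pairs $k^{-1/2}\sum_y|y\rangle|y\rangle$, which are unchanged. If $t\in S$, all letters belong to such pairs. The result is the state of $\hat P_n$. ∎

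**Lemma 2.** *The distribution $\hat P_n$ satisfies $n-4\le K(\hat P_n)\le I(A;B)\le n$.*

*Proof.* Condition on the absence of a collision. Eve's word $e$ is then uniform among words of length $k$. The slot $t$ is uniform among its occupied slots, and $X=e(t)$.

Let $N$ count the occurrences of $X$ in $e$. The other $k-1$ letters are independent and uniform, so $\mathbb EN=1+(k-1)/k<2$. By concavity,

$$H(X|E,\text{no collision})=\mathbb E\log(k/N)\ge n-\log\mathbb EN\ge n-1 . \tag{C2}$$

It follows that $H(X|E)\ge(1-\epsilon)(n-1)\ge n-2$. Since $\Pr[X\ne Y]\le\epsilon$, Fano's inequality gives $H(X|Y)\le1+\epsilon n\le2$. The first two inequalities now follow from (F1).

Given $t$, Bob's variable is uniform. Hence $I(A;B)=I(X;B|t)\le n$. ∎

**Lemma 3.** *The state of $\hat P_n$ satisfies $\|\rho^\Gamma\|_1\le1+2\epsilon$.*

*Proof.* Let $W$ be the number of words of length $k$. Every outcome without a collision has probability $p=(1-\epsilon)/(kW)$. The diagonal part of $\rho$ is PT-invariant and has trace norm one. Collisions contribute only to this part.

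The off-diagonal part has $Wk(k-1)$ terms, one for each word and ordered pair of distinct occupied slots. Write the word as $v[t\mapsto x][t'\mapsto x']$, where $v$ has length $k-2$. The corresponding term is

$$p\,|t,x\rangle\langle t',x'|\otimes|v[t'\mapsto x'],x\rangle\langle v[t\mapsto x],x'| .$$

Its partial transpose is $p|f_t\rangle\langle f'_{t'}|$, where

$$|f_t\rangle=|t,x\rangle\,|v[t\mapsto x],x'\rangle,\qquad |f'_{t'}\rangle=|t',x'\rangle\,|v[t'\mapsto x'],x\rangle .$$

Fix $(v,x,x')$. Each of these two families is orthonormal and is indexed by the $r=m-k+2$ empty slots of $v$. The sum $\sum_{t\ne t'}|f_t\rangle\langle f'_{t'}|$ therefore has the singular values of $J-I$, where $J$ is the $r\times r$ all-ones matrix. Its trace norm is $2(r-1)$, which is $2/r$ for each of its $r(r-1)$ terms.

The triangle inequality over all $(v,x,x')$ gives

$$\|\rho^\Gamma\|_1\le1+\frac2r\,pWk(k-1)=1+\frac{2(1-\epsilon)(k-1)}r\le1+2\epsilon ,$$

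where the last step uses $1-\epsilon=(r-1)/m$. ∎

**Proof of Theorem 4.** We have $K(P_n)=0$ because $P_n$ comes from a Latin array. Lemmas 1 and 2 and Eq. (1) give $K(\psi)\ge K(\hat P_n)\ge n-4$. Lemmas 1 and 3 and (F5) give $D(\psi)\le\log(1+2/n)<3/n$. ∎

## Appendix D: PT-invariance

A *tagged word* is a function $w:S\to F\times\Sigma$, assigning a tag and a letter to each occupied slot. Put $\sigma(S)=\sum_{t\in S}t$. All sums of slots, tags, and letters are in characteristic two.

The rows of $Q_n$ are triples $a=(t,s,u)\in F\times F\times\Sigma$. Its columns are pairs $b=(w,z)$, where $w$ is a tagged word on a set $S$ of size $k-1$, and $z\in\Sigma$. Thus

$$d_A=m^2k<4n^28^n,\qquad d_B=\binom m{k-1}(mk)^{k-1}k\ge d_A .$$

If $t\notin S$, Eve's symbol is the tagged word

$$w\bigl[t\mapsto(s+t+\sigma(S),\ u+z)\bigr].$$

If $t\in S$, write $w(t)=(g,y)$ and assign to the cell the *record*

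$$\bigl(w\setminus t;\ \ t,\ u+y;\ \ s+g+\sigma(S),\ z\bigr).$$

Call a record $(v;t,x;t',x')$ *reversible* if $t'\ne t$ and $t'$ is empty in $v$. Its reverse is $(v;t',x';t,x)$. In a collision, Eve's symbol is the record, with each reversible record identified with its reverse.

**Lemma 4.** *This is a Latin array satisfying Eq. (2).*

*Proof.* Let $e$ be a tagged word on a set $T$ of size $k$, with $e(t)=(g_t,y_t)$. The cells carrying $e$ are

$$a=(t,\ g_t+\sigma(T),\ u),\qquad b=(e\setminus t,\ y_t+u), \tag{D1}$$

with parameters $t\in T$ and $u\in\Sigma$.

If $v$ occupies the set $R$, the cells with record $(v;t,x;t',x')$ are

$$a=(t,\ g+t+t'+\sigma(R),\ u),\qquad b=\bigl(v[t\mapsto(g,x+u)],\ x'\bigr), \tag{D2}$$

with parameters $g\in F$ and $u\in\Sigma$.

In each list, the row alone determines the parameters, and so does the column. Cells belonging to a record and to its reverse differ both in Alice's slot and in Bob's occupied set. Hence no symbol repeats in a row or column.

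Now let $(a,b)$ and $(a',b')$ carry the same symbol. In each of four cases, we compute the symbol at $(a,b')$ and check that exchanging the two cells leaves it unchanged.

1. The cells come from (D1), with parameters $(t,u)$ and $(t,u')$. Then $(a,b')$ carries $e$ with the letter in slot $t$ replaced by $y_t+u+u'$. This is symmetric in the two cells.

2. The cells come from (D1), with parameters $(t,u)$ and $(t',u')$, where $t\ne t'$. Then $(a,b')$ is a collision. Since $\sigma(T)+\sigma(T\setminus\{t'\})=t'$, its record is
$$\bigl((e\setminus t')\setminus t;\ t,\ y_t+u;\ t',\ y_{t'}+u'\bigr).$$
This record is reversible, and exchanging the cells reverses it.

3. The cells come from (D2), with the same record and parameters $(g,u)$ and $(g',u')$. Then $(a,b')$ has record
$$(v;\ t,\ x+u+u';\ t'+g+g',\ x'),$$
which is symmetric in the two cells.

4. The cells come from (D2), with mutually reverse records and parameters $(g,u)$ and $(g',u')$. Then $b'=(v[t'\mapsto(g',x'+u')],x)$, so $(a,b')$ is not a collision. It carries
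$$v[t'\mapsto(g',x'+u')][t\mapsto(g,x+u)],$$
which is again symmetric. ∎

**Proof of Theorem 5.** Lemma 4 gives $K(Q_n)=0$ and $\rho^\Gamma=\rho$. By (F5), $D(\psi)=0$.

Alice and Bob apply the Hadamard transform to their letter registers and measure all their registers. They keep the outcomes $X$ and $Y$ of the registers that held $u$ and $z$. The slots are unaffected, so a collision still has probability $\epsilon$.

Eve's space is the orthogonal sum of the span of tagged words and the span of collision symbols. On the first summand, apply the Hadamard transform to each of her letters. This does not change $H(X|E)$.

For fixed slots and tags without a collision, Eq. (C1) applies. In that event $X=Y$, and Eve holds a basis vector $|e\rangle$. The tagged word $e$ is uniform, the slot $t$ is uniform among its occupied slots, and $X$ is the letter there. Thus Eq. (C2) holds unchanged.

In a collision, Eve's state lies in the second summand. The joint state of $X$ and $E$ is therefore block diagonal, and $H(X|E)$ is the weighted average of its values on the two blocks. The collision block contributes a nonnegative amount because $X$ is classical. Hence

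$$H(X|E)\ge(1-\epsilon)(n-1)\ge n-2 .$$

Fano's inequality again gives $H(X|Y)\le2$, and (F3) yields $K(\psi)\ge n-4$. Since this is positive, the state is entangled. ∎

## Appendix E: The rate region

**Proof of Theorem 6.** Every triple satisfies Eq. (4), by Theorem 1 and the inequalities

$$K_{\rm PD}(P)\le K(P)\le K(\psi),\qquad K_{\rm PD}(P)\le D(\psi)\le K(\psi).$$

For the converse, note that a product of unambiguous distributions is unambiguous, and its state is the tensor product of their states. The three rates are superadditive, since the factors can be processed separately. Their respective upper bounds

$$I(A;B),\qquad \log\|\rho^\Gamma\|_1,\qquad \tfrac12I(A;B)_\rho \tag{E1}$$

are additive.

Fix a point $(\kappa,\delta,\nu)$ satisfying Eq. (4), and put $\mu=\min(\kappa,\delta)$. Consider the following five families, all of which have $d_A\le d_B$.

| Family | Limiting triple | Weight |
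|---|---|---|
| $A=B$ uniform, $E$ constant | $(1,1,1)$ | $\mu$ |
| Affine group tables | $(0,\frac12,\frac12)$ | $2(\delta-\mu)$ |
| $\hat P_n$ | $(\frac12,0,\frac12)$ | $2(\kappa-\mu)$ |
| $P_n$ | $(0,0,\frac12)$ | $2(\nu-\max(\kappa,\delta))$ |
| $A,B$ independent and uniform, $E=(A,B)$ | $(0,0,0)$ | $1+\mu-2\nu$ |

After division by $\log d_A$, both the rates and the bounds (E1) of each family tend to the listed triple:

- The first and last families give maximally entangled and maximally mixed states, for which this is immediate.
- For affine groups, use Theorem 2, Eq. (B1), and $I(A;B)=0$. Equation (A1) gives $I(A;B)_\rho\le\log d_A$ for every Latin array.
- For $P_n$ and $\hat P_n$, use Lemmas 1–3 and $\log d_A=2n+O(\log n)$. The bound $I(A;B)_\rho\le\log d_A$ holds for $P_n$ and transfers to $\hat P_n$ by Lemma 1.

The weights are nonnegative, sum to one, and average the five triples to $(\kappa,\delta,\nu)$.

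Given $\eta>0$, choose a member of each family whose normalized rates and bounds are within $\eta$ of its limit. Take a product of copies of these five members, choosing the multiplicities so that their shares of $\log d_A$ differ from the weights by at most $\eta$ in total. Superadditivity bounds the normalized rates of the product from below, and additivity of (E1) bounds them from above. Each coordinate is then within $2\eta$ of $(\kappa,\delta,\nu)$. Letting $\eta\to0$ completes the proof. ∎
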